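# The Price of Modularity in Non-Stationary Online Convex-Concave Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether algorithms for Online Convex-Concave Optimization can be combined as black boxes. Several restartable modules propose strategy pairs. Each may satisfy an unknown bound on its dynamic duality gap (D-DGap), expressed through the comparator's path length, and an integrator must inherit all these bounds at once, up to a common factor. We prove that the best factor over $T$ rounds is $\widetilde\Theta(\min\{1+\chi,\sqrt T\})$, where $\chi$ is the squared interaction between the players divided by the product of their curvatures. The upper bound is dimension-free, and the lower bound holds for two constant modules in the plane. For games without curvature we determine everything that black-box integration can achieve: up to logarithmic factors, every integrator is matched by one that tries a fixed list of guarantees in order. As an application, replacing the payoff predictors of Meng, Lei and Liu by their saddle points inflates their D-DGap bound by a factor $\widetilde\Theta(\min\{1+\chi,T^{1/4}\})$.

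## 1. Introduction

In Online Convex Optimization (OCO; Zinkevich, 2003), a player picks $x_t$, sees a convex loss $\ell_t$, and is judged by the dynamic regret
$$\text{D-Reg}(u_{1:T})=\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(u_t)\big).$$
Guarantees are functions of the comparator's path length $P_T$. For example, ADER attains the minimax rate $O(\sqrt{(1+P_T)T})$ (Zhang et al., 2018). Such guarantees are easy to combine, because the difference between two algorithms' D-Regs does not involve the comparator. Hedge over $K$ algorithms therefore inherits all their bounds at an additive cost $O(\sqrt{T\ln K})$, without looking inside any of them.

In Online Convex-Concave Optimization (OCCO), two players pick $(x_t,y_t)$ and then see a convex-concave payoff $f_t$. The corresponding measure is
$$\text{D-DGap}(u_{1:T},v_{1:T})=\sum_{t=1}^T\big(f_t(x_t,v_t)-f_t(u_t,y_t)\big).$$
Meng, Lei and Liu (2025) give a modular algorithm that attains, up to logarithms, both the minimax rate and the error of the best of several payoff predictors. Their Integration Module does not treat its experts as black boxes. It evaluates the predictor, and it solves jointly for the meta-weights and one expert's strategy. This suggests a question: *what does it cost to integrate modules when only their proposed strategies are visible?*

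No additive cost $o(T)$ suffices (Section 3.2), so we study the best multiplicative factor, which we call the *price of modularity*. Suppose that payoffs are $\mu$-strongly convex in $x$ and $\nu$-strongly concave in $y$, with mixed derivative bounded by $L$, and put $\chi=L^2/(\mu\nu)$. We prove
$$\text{price of modularity}=\widetilde\Theta\big(\min\{1+\chi,\ \sqrt T\}\big).$$
The case $\chi=0$ includes OCO without curvature, and $\chi=\infty$ is general OCCO. The upper bounds use three components:

- *Selector:* Given one candidate guarantee, it meets that guarantee up to a factor $O(\ln K)$ until it has certified that no module satisfies it.
- *Ladder:* It mixes Selectors and inherits every guarantee of every module simultaneously, at a factor $\widetilde O(1+\chi)$. It knows neither the guarantees nor $\chi$.
- *Fallback List:* It runs Selectors one after another. Without curvature, no integrator improves on the best such list by more than logarithmic factors, whatever trade-off among guarantees is desired.

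**Technical Challenges.** In a game, the difference between two modules' D-DGaps depends on the comparator. One module can be better against slow comparators and another against fast ones, so a meta-algorithm has no single loss to minimize. We use a dichotomy instead (Lemma 8). Start from a module that is good against slow comparators and add small amounts of the others. If the mixture achieves a sufficiently negative D-DGap against all slow comparators, this credit pays for shifting weight to the other modules. Otherwise, the mixture already satisfies their guarantees up to a factor $\widetilde O(1+\chi)$.

**Related Work.** In OCO, Campolongo and Orabona (2021) combine a path-length bound with a temporal-variability bound, and Cutkosky (2019) combines parameter-free guarantees by adding iterates. FlipFlop (de Rooij et al., 2014) and SMART (Banerjee et al., 2024) come within a constant factor of the better of Follow-the-Leader and a static regret bound. Our Selector is a variant of the halving algorithm. It tests claimed bounds as in bandit model selection (Pacchiano et al., 2020). Shifting weight after gains have accumulated is the idea of Phased Aggression (Even-Dar et al., 2008).

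In time-varying games, Zhang et al. (2022) and Meng et al. (2025) build meta-algorithms tailored to their base learners. Cardoso et al. (2019) show that Nash equilibrium regret is incompatible with individual regret, and Vyas and Bullins (2026) extend this to strongly convex-concave payoffs. Mannor et al. (2009) and Blum and Shao (2020) prove impossibility results for learning with several criteria. Our obstruction arises within the single measure D-DGap. To our knowledge, neither a general black-box integrator for this measure nor a lower bound on its cost was known.

## 2. Preliminaries

Fix $T\ge2$ and let $J=\lceil\log_2(2T)\rceil$. Norms are Euclidean. The symbols $\widetilde O$ and $\widetilde\Theta$ hide factors polylogarithmic in $T$ and in the number of modules.

**Definition 1.** A *profile* is a nondecreasing function $g:[0,\infty)\to[1,2T]$ that is constant on $[T,\infty)$ and for which $g(P)/(1+P)$ is nonincreasing.

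Examples are constants, $1+\min\{P,T\}$, and the minimax profile $g_0(P)=\sqrt{(1+\min\{P,T\})T}$. A pointwise infimum of profiles is a profile. Every profile satisfies
$$g(p)\min\Big\{1,\frac{1+P}{1+p}\Big\}\le g(P)\le g(p)\max\Big\{1,\frac{1+P}{1+p}\Big\}.\tag{1}$$
The powers of two in $[1,T]$ are called *dyadic levels*. There are at most $J$ of them. For profiles $g$ and $b$,
$$g(p)\le Cb(p)\text{ at every dyadic level}\quad\Longrightarrow\quad g\le2Cb.\tag{2}$$
Indeed, apply (1) with $p\le P<2p$ if $1\le P\le T$, and with $p=1$ if $P<1$.

Suppose that all sums of consecutive terms of a real sequence $r_t$ lie in $[-n,n]$, and that $|v_t|\le1$. Summation by parts gives
$$\sum_{t=s}^{s'}r_tv_t\le n\Big(1+\sum_{t=s+1}^{s'}|v_t-v_{t-1}|\Big).\tag{3}$$

We use two published results.

- *ADER* (Zhang et al., 2018). For convex, 1-Lipschitz losses with values in $[-1,1]$ on a compact convex set of diameter at most 2, a deterministic algorithm has D-Reg $O(\sqrt{(1+P_T)T})$ against every comparator sequence.
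- *Davis's inequality* (Burkholder, 2002). A real martingale with $M_0=0$ satisfies $\mathbb E\big(\sum_t(M_t-M_{t-1})^2\big)^{1/2}\le\sqrt3\,\mathbb E\max_t|M_t|$.

## 3. Main Results

We first define black-box integration and give the lower bound. We then analyze the three components and assemble the final result. Proofs not given here are in Appendix A.

### 3.1 Problem Formalization

**Assumption 2.** The sets $X$ and $Y$ are compact and convex, with diameter at most 2. Each $f_t:X\times Y\to[-1,1]$ is convex-concave and 1-Lipschitz in each argument.

**Assumption 3 (Coupling at most $\chi$).** For each $t$ there are $\mu_t,\nu_t\ge0$ such that $f_t$ is $\mu_t$-strongly convex in $x$ and $\nu_t$-strongly concave in $y$, and
$$|f_t(x,y)-f_t(x',y)-f_t(x,y')+f_t(x',y')|\le\sqrt{\chi\mu_t\nu_t}\,\|x-x'\|\,\|y-y'\|.$$
For $\chi=\infty$ no condition is imposed.

Separable payoffs have $\chi=0$. The quadratic games in the experiments of Meng et al. (2025) have $\chi=1$.

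Write $z_t=(x_t,y_t)$ and $w_t=(u_t,v_t)$. For an interval $I=[s,s']$ of rounds, set
$$\Phi_I(z,w)=\sum_{t\in I}\big(f_t(x_t,v_t)-f_t(u_t,y_t)\big),\qquad P_I(w)=\sum_{t=s+1}^{s'}\big(\|u_t-u_{t-1}\|+\|v_t-v_{t-1}\|\big).$$
For $I=[1,T]$ these are the D-DGap and $P_T$. Each round contributes a number in $[-2,2]$ to $\Phi_I$, and $P_T\le4(T-1)$.

There are $K\ge2$ *modules*, and a fresh *copy* of any module can be launched in any round. At round $t$:

- *Advice:* Every running copy proposes a pair in $X\times Y$, possibly using private side information.
- *Action:* The *integrator* sees the proposals and plays any $z_t\in X\times Y$.
- *Feedback:* The whole function $f_t$ is revealed.

**Definition 4.** On a given instance, a module *obeys* a function $c$ if, for all $s\le s'$, the proposals $z'$ of the copy launched at round $s$ satisfy $\Phi_{[s,s']}(z',w)\le c(P_{[s,s']}(w))$ for every $w$.

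For example, a pair of ADERs playing against each other obeys $\min\{2T,O(g_0)\}$. Its D-DGap is a sum of two D-Regs, and a shorter run can be padded with zero losses. A module that plays a saddle point of a predictor $h_t$ obeys the constant $2\sum_t\|f_t-h_t\|_\infty$.

**Definition 5.** The *price of modularity* $\Lambda^*(\chi,T,K)$ is the infimum of all $\Lambda$ with the following property. For all admissible $X,Y$, some integrator guarantees
$$\text{D-DGap}(u_{1:T},v_{1:T})\le\Lambda\,g(P_T)$$
on every instance satisfying Assumptions 2 and 3, for every profile $g$ obeyed by at least one module, and for every comparator sequence.

The integrator is not told which profiles are obeyed. We take integrators to be deterministic. This loses nothing against instances fixed in advance: since $\Phi_I$ is convex in $z$, a randomized integrator can be replaced by its mean.

### 3.2 Lower Bound

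Let $X=[0,1]$, $Y=[-1,1]$ and $0<\epsilon\le1$. For bits $\beta_0,\dots,\beta_T\in\{0,1\}$, put $\xi_t=\beta_t-\beta_{t-1}$ and
$$f_t(x,y)=\frac\epsilon4(1-x)^2+h_t(x,y),\qquad h_t(x,y)=\frac{\xi_txy}2-\frac{|y|}4-\frac{y^2}{16}.\tag{4}$$

**Proposition 6 (Lower Bound for Two Constant Modules).** The payoffs (4) satisfy Assumptions 2 and 3 with $\chi=4/\epsilon$.

1. For all bit sequences, the constant module $(0,0)$ obeys $\epsilon T/4$, and the constant module $(1,0)$ obeys $1+\min\{P,T\}$.
2. For every integrator with these modules, some bit sequence forces either D-DGap at least $\epsilon T/64$ against a constant comparator, or D-DGap at least $T/32$ against some comparator sequence.

The $x$-player has a slight preference for $x=1$, but acting on it exposes the $y$-player to noise. Constant comparators punish staying near 0, and fast comparators punish moving near 1. The modules ignore their input, so restarting them or feeding them surrogate payoffs cannot help. With $\epsilon=1/16$, every integrator exceeds one of the two guarantees by $\Omega(T)$. Thus Hedge has no additive analogue, even when the coupling is bounded.

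### 3.3 Selector

Let $c\ge1$ be nondecreasing. The Selector $\mathrm{Sel}(c)$ starts with all $K$ modules alive and launches one copy of each, with weight $1/K$. In each round it outputs the weighted average of its running copies.

After round $t$, a copy $z'$ launched at round $s$ *fails* if $\Phi_{[s,t]}(z',w)>c(P_{[s,t]}(w))$ for some $w$. A module with a failed copy is removed, together with all its copies. If the number of living modules drops from $N$ to $N'\ge1$, one new copy of each survivor is launched in the next round, with weight $1/N'-1/N$. If $N'=0$, the Selector *collapses*.

**Lemma 7 (Performance for the Selector).** Let $H=3(1+\ln K)$. Let $I$ begin in the Selector's first round and end no later than its round of collapse, if there is one. Then its output $z$ satisfies
$$\Phi_I(z,w)\le H\,c(P_I(w))\qquad\text{for all }w.$$
If some module obeys $c$, the Selector never collapses.

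### 3.4 Ladder

A Selector handles one guarantee. The next lemma is what allows several to be inherited together.

**Lemma 8 (Credit or Transfer).** Let Assumptions 2 and 3 hold with $\chi<\infty$. Suppose that finitely many sequences $z^j$ satisfy
$$\Phi_I(z^j,w)\le R_j+\kappa_jP_I(w)\qquad\text{for all }w,$$
where $0\le\kappa_j\le\kappa$. Let $z=\sum_j\theta_jz^j$, with fixed positive weights summing to 1, and let $\bar R=\sum_j\theta_jR_j$. For every $A\ge0$, at least one of the following holds.

- *Credit:* $\Phi_I(z,w)\le-A+\kappa P_I(w)$ for all $w$.
- *Transfer:* For all $j$ and $w$,
$$\Phi_I(z,w)\le\bar R+\frac{2(1+\chi)(A+\bar R)}{\theta_j}+\kappa_jP_I(w).$$

The Ladder has rungs $j=0,\dots,J$. Rung $j$ represents the claim that some module obeys $P\mapsto2^j+\lambda_jP$. It is *active* while $\lambda_j\le2^J$. Time is divided into epochs, and epochs into stages. Put $a=H(J+1)$.

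> **Algorithm 1 (Ladder).** Initialize $\lambda_j=2^{-J-1}$ for all $j$. Begin each epoch with stage $i$, where $i$ is the lowest active rung. In stage $i$:
>
> 1. Start fresh Selectors $\mathrm{Sel}(2^j+\lambda_jP)$ for $j=i,\dots,J$, and call their outputs $z^j_t$.
> 2. In each round, play $z_t=\sum_{j=i}^J\theta_jz_t^j$, where $\theta_j=2^{-j}\big/\sum_{l=i}^J2^{-l}$.
> 3. After the round, if a Selector has collapsed, choose one such rung $j$. Set $\lambda_l\leftarrow\max\{\lambda_l,2\lambda_j\}$ simultaneously for all $l\le j$, and begin a new epoch.
> 4. Otherwise, let $I$ be the rounds of this stage so far. If
> $$\Phi_I(z,w)\le-a2^{i+1}+H\lambda_iP_I(w)\quad\text{for all }w,\tag{5}$$
> begin stage $i+1$. If not, continue the stage.

The slopes remain powers of two with $\lambda_0\ge\dots\ge\lambda_J$. Since $2^J\ge2T$, the Selector of rung $J$ never collapses, and (5) fails for constant comparators when $i=J$. The algorithm is therefore well defined.

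**Theorem 9 (D-DGap for the Ladder).** Under Assumptions 2 and 3, for every profile $g$ obeyed by some module and every comparator sequence,
$$\text{D-DGap}(u_{1:T},v_{1:T})\le54H(J+1)^4(1+\chi)\,g(P_T).$$

*Proof.* We may assume $\chi<\infty$. Fix $g$ and the comparator $w$, and write $P=P_T$. Let $j=\lceil\log_2g(P)\rceil\le J$. Let $\lambda^*$ be the least integer power of two that is at least $g(P)/(1+P)$. Then
$$2^{-J-1}\le\lambda^*\le2^J,\qquad2^j\le2g(P),\qquad\lambda^*P\le2g(P).\tag{6}$$

*Rung $j$ stays active.* By (1), $g(Q)\le2^j+\lambda^*Q$ for all $Q\ge0$. If the Selector of a rung $l\ge j$ collapses, Lemma 7 forces $\lambda_l<\lambda^*$, and hence $2\lambda_l\le\lambda^*$. Collapses of lower rungs do not change $\lambda_j$. So $\lambda_j\le\lambda^*$ throughout, and every epoch begins with a stage $i\le j$.

In stage $i$, Lemma 7 supplies the hypothesis of Lemma 8 on every initial segment, with $R_l=H2^l$, $\kappa_l=H\lambda_l$ and $\kappa=H\lambda_i$. Moreover,
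$$2^{i-l-1}\le\theta_l\le2^{i-l},\qquad\bar R\le a2^i.$$

*Stages $i<j$.* The last round of the stage contributes at most 2. On the remaining rounds, if there are any, test (5) failed. So the transfer alternative holds there with $A=a2^{i+1}$, and $(A+\bar R)/\theta_j\le6a2^j$. The whole stage $I$ thus contributes at most
$$2+a2^i+12(1+\chi)a2^j+H\lambda^*P_I(w)\le13(1+\chi)a2^j+H\lambda^*P_I(w).$$

*Stages $i\ge j$.* Suppose that an epoch ends in stage $n\ge j$. Stages $j,\dots,n-1$ passed test (5). By convexity, stage $n$ contributes at most $a2^n+H\lambda_nP_I(w)$. All these slopes $\lambda_i$ are at most $\lambda^*$, and the constant terms sum to
$$a2^n-\sum_{i=j}^{n-1}a2^{i+1}\le a2^j.$$

*Summation.* The constant terms of one epoch total at most $13(J+1)(1+\chi)a2^j$. Each new epoch doubles the slope of an active rung below $J$, which can happen at most $2J+2$ times per rung. There are thus at most $2(J+1)^2$ epochs. Path lengths over disjoint stages sum to at most $P$, so
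$$\text{D-DGap}\le26H(J+1)^4(1+\chi)2^j+H\lambda^*P.$$
Now apply (6). ∎

### 3.5 Fallback List

A *fallback list* runs $\mathrm{Sel}(c_1),\mathrm{Sel}(c_2),\dots$ for fixed functions $c_1\le c_2\le\cdots$, starting each when its predecessor collapses. If the list runs out, it starts a pair of ADERs. No curvature is needed.

**Proposition 10 (Performance for a Universal List).** Under Assumption 2, the list $c_i(P)=2^{i-1}\sqrt{1+\min\{P,T\}}$ guarantees $\text{D-DGap}\le12H\sqrt{1+T}\,g(P_T)$ for every profile $g$ obeyed by some module.

A designer may care only about certain profiles, or may want to inherit some more faithfully than others. Let $\mathcal G$ be a nonempty family of profiles, and assign a target profile $B_g$ to each $g\in\mathcal G$. An integrator *delivers* these targets if $\text{D-DGap}\le B_g(P_T)$ whenever some module obeys $g$. Without curvature, every such specification that can be delivered is nearly delivered by a list.

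**Theorem 11 (Completeness of Fallback Lists).** Let $m=\min\{|\mathcal G|,J\}\le K$. Suppose that some integrator delivers $(B_g)_{g\in\mathcal G}$ for bilinear payoffs satisfying Assumption 2, where $X$ is the simplex and $Y$ the unit ball of $\mathbb R^{m+1}$. Then there is a fallback list that, on all instances satisfying Assumption 2, guarantees
$$\text{D-DGap}\le O\big(\min\{|\mathcal G|^2,\ln^3T\}\ln K\big)\,B_g(P_T)$$
whenever some module obeys $g\in\mathcal G$.

For a fixed number of profiles and modules, the loss is a constant factor.

### 3.6 Structure and Advantages

The preceding results determine the price of modularity.

**Theorem 12 (Price of Modularity).** For all $T,K\ge2$ and $\chi\in[0,\infty]$,
$$\frac1{40}\min\{1+\chi,\sqrt T\}\ \le\ \Lambda^*(\chi,T,K)\ \le\ O\Big(\min\big\{(1+\chi)\ln^4T,\ \sqrt T\big\}\ln K\Big).$$

*Proof.* The upper bound follows from Theorem 9 and Proposition 10.

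For the lower bound, let $q=\min\{\chi,\sqrt T\}$. If $q\ge4$, apply Proposition 6 with $\epsilon=4/q$, duplicating modules if $K>2$. The modules obey the profiles $T/q$ and $1+\min\{P,T\}$. Any valid factor therefore satisfies
$$\Lambda\ge\min\Big\{\frac T{16q},\frac q{32}\Big\}=\frac q{32}\ge\frac{1+q}{40}.$$
If $q<4$, take $X=[0,1]$, $f_1(x,y)=\pm x$, and $f_t=0$ for $t>1$. Every module obeys the constant 1, and one of the two signs forces D-DGap at least $1/2$. Hence $\Lambda\ge1/2\ge(1+q)/40$. ∎

When the coupling is bounded, any restartable OCCO algorithms can thus be combined at polylogarithmic cost, with no coupled update and no access to their predictors. The bound has no additive $\sqrt T$ term, so it also preserves guarantees far below $\sqrt T$.

## 4. Application to Predicted Strategies

Let $h^1_t,\dots,h^d_t$ be continuous convex-concave predictors, and put $V_T=\min_k\sum_t\|f_t-h^k_t\|_\infty$. When the players receive the predictors themselves, Meng et al. (2025) obtain a bound of the form
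$$\text{D-DGap}(u_{1:T},v_{1:T})\le\Lambda\min\big\{1+V_T,\ \sqrt{(1+P_T)T}\big\}\tag{7}$$
with $\Lambda=\widetilde O(1)$. Suppose instead that the players receive only a recommended strategy from each predictor.

**Corollary 13.** Under Assumptions 2 and 3, if the players are told only a saddle point of each $h_t^k$, the least achievable factor in (7) is $\widetilde\Theta(\min\{1+\chi,T^{1/4}\})$.

Recommended strategies therefore suffice when the coupling is bounded. In general OCCO, withholding the predictor from the meta-layer costs a factor $T^{1/4}$, whichever meta-algorithm is used.

## 5. Conclusion

The cost of black-box integration in OCCO is governed by the coupling $\chi$. It grows linearly in $1+\chi$ until it saturates at $\sqrt T$, and without curvature fallback lists are essentially the only option.

Our results concern restartable modules under full information. We have not optimized the logarithmic factors or the running time: each test in the Ladder is a concave maximization over a comparator path. It remains open whether the factor $\ln^4T$ can be removed, and what the price is when each player observes only its own loss function.

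## Appendix A. Supplementary Proofs

### A.1 Proof of Proposition 6

The payoffs (4) satisfy $|f_t|\le13/16$. Their Lipschitz constants are at most $(\epsilon+1)/2$ in $x$ and $7/8$ in $y$. Their curvatures are $\mu_t=\epsilon/2$ and $\nu_t=1/8$, and the mixed difference is at most $\frac12|x-x'||y-y'|$. So Assumption 3 holds with $\chi=4/\epsilon$.

The module $(0,0)$ incurs $f_t(0,v_t)-f_t(u_t,0)\le\epsilon/4$ per round. The module $(1,0)$ incurs at most $\xi_tv_t/2$. Sums of consecutive $\xi_t$ telescope and lie in $[-1,1]$. By (3), this module's total on any interval is at most $\frac12\min\{1+P,T\}$, where $P$ is the comparator's path length there. This proves part 1.

For part 2, draw the bits independently and uniformly. The integrator's pair $(x_t,y_t)$ is a function of $\beta_0,\dots,\beta_{t-1}$. Given these bits, $|\mathbb E\xi_t|=\mathbb E|\xi_t|=1/2$. In particular,
$$\mathbb Ef_t(1,y_t)\le\mathbb E\big[|y_t|/4-|y_t|/4\big]=0.$$
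Let $\theta=\frac1T\mathbb E\sum_tx_t$. Against the constant comparator $(1,0)$, Jensen's inequality gives
$$\mathbb E\,\text{D-DGap}\ge\frac{\epsilon T}4(1-\theta)^2.$$
Against $w_t=(1,\xi_t)$, we have $f_t(x_t,\xi_t)\ge|\xi_t|(x_t/2-5/16)$, so
$$\mathbb E\,\text{D-DGap}\ge\frac T2\Big(\frac\theta2-\frac5{16}\Big).$$
The first bound is at least $\epsilon T/64$ if $\theta\le3/4$. The second is at least $T/32$ otherwise. ∎

### A.2 Proof of Lemma 7

A copy's weight is fixed for its lifetime. When $N$ modules are alive, the copies of each have total weight $1/N$, so the output is a convex combination. By convexity, $\Phi_I(z,w)$ is at most the weighted sum of the copies' D-DGaps over their lifetimes within $I$.

A copy passes its test in every round of its lifetime except possibly the last. It therefore contributes at most $c(P_I(w))+2\le3c(P_I(w))$ per unit of weight.

Order the modules by decreasing time of removal, with those never removed first. Whenever the $k$-th module is alive, at least $k$ modules are alive, so its copies have total weight at most $1/k$. The total weight ever issued is at most $\sum_{k\le K}1/k\le1+\ln K$. Finally, a module that obeys $c$ has no failed copy and is never removed. ∎

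### A.3 Proof of Lemma 8

Drop the subscript $I$, and define the seminorm $|z|^2=\sum_{t\in I}(\mu_t\|x_t\|^2+\nu_t\|y_t\|^2)$. With respect to it, $\Phi$ is 1-strongly convex in its first argument and 1-strongly concave in its second. Assumption 3 and the Cauchy–Schwarz inequality give
$$\begin{aligned}&\Phi(z,w)-\Phi(z',w)-\Phi(z,w')+\Phi(z',w')\\&\quad\le\sum_{t\in I}\sqrt{\chi\mu_t\nu_t}\,\big(\|x_t-x'_t\|\|v_t-v'_t\|+\|y_t-y'_t\|\|u_t-u'_t\|\big)\le\sqrt\chi\,|z-z'|\,|w-w'|.\end{aligned}\tag{8}$$

Suppose that the credit alternative fails at a comparator $w^0$. Put
$$P_0=P(w^0),\qquad\delta_j=|z-z^j|,\qquad s_j=R_j+\kappa P_0-\Phi(z^j,w^0)\ge0.$$
Strong convexity yields $\Phi(z,w^0)\le\sum_j\theta_j\big(\Phi(z^j,w^0)-\delta_j^2/2\big)$. Hence
$$-A<\Phi(z,w^0)-\kappa P_0\le\bar R-\sum_j\theta_j\big(s_j+\delta_j^2/2\big).$$
All terms of the last sum are nonnegative, so for every $j$,
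$$s_j+\frac{\delta_j^2}2\le\frac{A+\bar R}{\theta_j},\qquad\Phi(z,w^0)-\Phi(z^j,w^0)\le\bar R-R_j+s_j.\tag{9}$$

Now take any $w$, and apply the guarantee of $z^j$ to $(w+w^0)/2$. By strong concavity and the convexity of path length,
$$\tfrac12\Phi(z^j,w)+\tfrac12\Phi(z^j,w^0)+\tfrac18|w-w^0|^2\le R_j+\tfrac12\kappa_j\big(P(w)+P_0\big).$$
Since $\kappa_j\le\kappa$, this gives
$$\Phi(z^j,w)\le R_j+\kappa_jP(w)+s_j-\tfrac14|w-w^0|^2.\tag{10}$$
Apply (8) with $z'=z^j$ and $w'=w^0$, and substitute (10) and the second inequality of (9):
$$\begin{aligned}\Phi(z,w)&\le\bar R+\kappa_jP(w)+2s_j+\sqrt\chi\,\delta_j|w-w^0|-\tfrac14|w-w^0|^2\\&\le\bar R+\kappa_jP(w)+2s_j+\chi\delta_j^2.\end{aligned}$$
The first inequality of (9) completes the proof. ∎

### A.4 Proof of Proposition 10

Let $\gamma=\sup_{0\le Q\le T}g(Q)/\sqrt{1+Q}\ge1$. By (1), $\gamma\sqrt{1+P}\le\sqrt{1+T}\,g(P)$ for all $P\in[0,T]$. Let $i$ be the least index with $2^{i-1}\ge\gamma$. Then $g\le c_i$, so the list never goes beyond $\mathrm{Sel}(c_i)$. By Lemma 7,
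$$\text{D-DGap}\le H\sum_{l\le i}c_l(P_T)\le4H\gamma\sqrt{1+\min\{P_T,T\}}\le12H\sqrt{1+T}\,g(P_T).\qquad∎$$

### A.5 Proof of Theorem 11

The proof rests on the following lemma. It says that when several guarantees hold together, the integrator cannot do much better than a single one of them or the minimax rate.

**Lemma 14 (No Merging).** Under the hypotheses of Theorem 11, let $\emptyset\ne\mathcal A\subseteq\mathcal G$ and $b=\inf_{g\in\mathcal A}B_g$. Then some $g\in\mathcal A\cup\{g_0\}$ satisfies $g\le32mb$.

*Proof.* Suppose that no $g\in\mathcal A$ does. By (2), each $g\in\mathcal A$ has a dyadic level $p$ with $g(p)>16mb(p)$. Choose one for each $g$. At most $m$ distinct levels are chosen. List them as $p_1,\dots,p_m$, with repetitions if necessary, and put $\alpha_k=16mb(p_k)<2T$.

For a dyadic level $p$, cut $[1,T]$ into *$p$-blocks* of length $\lceil T/p\rceil\le2T/p$, the last possibly shorter. There are at most $p$ such blocks. Let $r_t^k=\pm1$ alternate between consecutive $p_k$-blocks. Index coordinates by $0,\dots,m$, and for signs $\sigma_t=\pm1$ define
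$$f_t(x,y)=\sigma_tx_0y_0+\sum_{k=1}^m\frac{\alpha_k}{4T}\,r^k_t\,x_ky_k.$$
All coefficients lie in $[-1,1]$, so Assumption 2 holds. Module $k$ always proposes $(e_k,0)$, and any spare modules duplicate module 1. By (3), the D-DGap of module $k$ on any interval is at most
$$\frac{\alpha_k}{4T}\min\Big\{T,\frac{2T}{p_k}(1+P)\Big\}\le\alpha_k\min\Big\{1,\frac{1+P}{1+p_k}\Big\}.$$
By (1), it obeys each $g\in\mathcal A$ whose chosen level is $p_k$. Every $g\in\mathcal A$ is thus obeyed by some module, and the integrator guarantees $\text{D-DGap}\le b(P_T)$ for all sign sequences.

Draw the signs independently and uniformly, and let $\theta_k=\frac1T\mathbb E\sum_tx_{t,k}$. All comparators below have $u_t=e_0$, for which $\mathbb Ef_t(u_t,y_t)=0$.

For $k\ge1$, the sequence $v_t=r^k_te_k/2$ has path length at most $p_k$. Hence $b(p_k)\ge\alpha_k\theta_k/8$, that is, $\theta_k\le1/(2m)$. It follows that $\theta_0\ge1/2$.

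Now fix any dyadic level $p$. Within each $p$-block, let $M_t$ be the martingale of partial sums of $\sigma_tx_{t,0}$, and let $\tau$ maximize $|M_t|$. In that block, set $v_t=\frac12\operatorname{sign}(M_\tau)e_0$ for $t\le\tau$ and $v_t=0$ afterwards. Each block adds at most 1 to the path length. Davis's inequality and Cauchy–Schwarz give
$$b(p)\ge\frac12\sum_{\text{blocks}}\mathbb E\max_t|M_t|\ge\frac1{2\sqrt3}\sqrt{\frac p{2T}}\;\theta_0T\ge\frac{\sqrt{pT}}{4\sqrt6}\ge\frac{g_0(p)}{16}.$$
By (2), $g_0\le32b$. ∎

*Construction of the list.* Start with $\mathcal A_1=\mathcal G$. Given $\mathcal A_i$, put
$$b_i=\inf_{g\in\mathcal A_i}B_g,\qquad c_i=\min\{2T,\,128mb_i\},$$
with $b_i\equiv2T$ if $\mathcal A_i$ is empty. If $g_0\le c_i$, stop and set $n=i$. Otherwise continue with $\mathcal A_{i+1}=\{g\in\mathcal A_i:g\not\le c_i\}$. Both $b_i$ and $c_i$ are nondecreasing in $i$.

*Length of the list.* At each step that does not stop, Lemma 14 gives $g^i\in\mathcal A_i$ with $g^i\le32mb_i$. This profile is removed, so $n\le|\mathcal G|+1$.

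If also $i\ge2$, then $g^i\not\le c_{i-1}$ and $g^i\le2T$, so $g^i\not\le128mb_{i-1}$. By (2), some dyadic level has $g^i(p)>64mb_{i-1}(p)$, and therefore $b_i(p)>2b_{i-1}(p)$. Since $1\le b_i\le2T$, this happens at most $J$ times per level. The construction thus stops, with $n\le J^2+2$.

*Performance.* Run the list $c_1,\dots,c_{n-1}$, followed by the ADER pair. Suppose that some module obeys $g\in\mathcal G$, and let $i\le n$ be the largest index with $g\in\mathcal A_i$. Then $c_i\le128mB_g$. If $i<n$, then $g\le c_i$ and the list never goes beyond $\mathrm{Sel}(c_i)$. If $i=n$, the ADER pair costs $O(g_0)\le O(c_n)$. In both cases Lemma 7 gives
$$\text{D-DGap}\le O(nH)\,c_i(P_T)\le O(mnH)\,B_g(P_T).$$
Finally, $mn=O(\min\{|\mathcal G|^2,\ln^3T\})$. ∎

### A.6 Proof of Corollary 13

*Upper bounds.* Use $K=d+1$ modules: an ADER pair, and one module for each predictor that plays its announced saddle point. Some module obeys $\min\{2T,1+2V_T\}$, and the ADER pair obeys $\min\{2T,O(g_0)\}$. Theorem 9 gives (7) with $\Lambda=\widetilde O(1+\chi)$.

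Alternatively, run the fallback list consisting of the constants $1,2,4,\dots$ that do not exceed $T^{3/4}$. Its Selectors cost at most $H\min\{4(1+2V_T),2T^{3/4}\}$ in total. The final ADER pair costs $O(g_0)$. It is reached only if $1+2V_T>T^{3/4}/2$, in which case $g_0\le2T\le4T^{1/4}(1+2V_T)$. Since $g_0\ge\sqrt T$, this gives (7) with $\Lambda=O(HT^{1/4})$.

*Lower bound.* Let $q=\min\{\chi,T^{1/4}\}$. If $q\ge4$, use (4) with $\epsilon=4/q$, and let every predictor equal $h_t$. The point $(0,0)$ is a saddle point of every $h_t$, and $V_T=T/q\ge1$. Announcing this point reveals nothing, so Proposition 6 applies. It gives
$$\Lambda\sqrt T\ge\frac T{16q}\qquad\text{or}\qquad\Lambda\,\frac{2T}q\ge\frac T{32}.$$
In either case $\Lambda\ge q/64$. If $q<4$, the one-round example in the proof of Theorem 12, with zero predictors, gives $\Lambda\ge1/4$. ∎
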